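# Blind Rhythm Removal via Random Resampling: An Exact Log-Star Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech decomposition systems such as SpeechSplit suppress rhythm by randomly stretching and squeezing the time axis. This resampling is blind, because it never looks at the signal, and it is known to let some rhythm through. In this paper, we determine how much rhythm the best possible blind resampler lets through. Suppose that syllable durations are i.i.d., bounded and of span one, that no syllable is deleted, and that no frame is repeated more than $K$ times. We prove that the least mutual information per syllable between the original and the resampled durations is $(\kappa+o(1))/\log^*K$, where $\log^*$ is the iterated logarithm and $\kappa$ is the Theil index of the duration distribution. The leakage is also quantized. For an utterance of $x\log^*K$ syllables, with $x$ not an integer, the least total leakage converges to $\lfloor x\rfloor\kappa$. The lower bound allows resamplers with arbitrary memory, and an explicit resampler attains it.

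## 1 Introduction

The rhythm of an utterance is the list of its syllable durations. Rhythm labels are hard to obtain without transcriptions, so unsupervised systems corrupt rhythm instead of labeling it. SpeechSplit (Qian et al., 2020), following Polyak & Wolf (2019), cuts speech into random segments and stretches each by a random factor between 0.5 and 1.5. Its content encoder repeats this operation after every convolutional layer.

The operation is attractive because it requires no knowledge of where the syllables are. However, Qian et al. (2020) found experimentally that an autoencoder can still recover much of the timing from its output. Later work traced this to the small probability that the operation aligns two utterances, and switched to a resampler that inspects the signal (Qian et al., 2021).

These findings concern one resampler. A different one could use shorter segments, more extreme factors, more layers, or factors that are correlated across the whole utterance. This raises a question: *how much rhythm must survive every resampler that does not look at the signal?*

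In this paper, we give an asymptotically exact answer. A blind resampler with stretch at most $K$ can hide the rhythm of about $\log^*K$ syllables almost perfectly. Beyond that length it necessarily leaves a *landmark*, a point in time that can be recognized in the output. A landmark is more likely to fall in a long syllable than in a short one, so the identity of its syllable is informative. The amount of information is

$$\kappa=\mathbb E\Big[\frac{R}{\mathbb ER}\log\frac{R}{\mathbb ER}\Big],$$

where $R$ is a syllable duration. We show that one landmark per $\log^*K$ syllables is unavoidable, and that essentially nothing else needs to leak.

## 2 Related Work

**Rhythm Disentanglement** SpeechSplit and SpeechSplit2.0 (Chan et al., 2022) both use blind resampling. The theory of SpeechSplit only assumes that different rhythms can produce the same output with positive probability. AutoPST (Qian et al., 2021) formulates the objective that we use, which is to minimize the mutual information with rhythm while preserving content. It argues that segmentwise resampling does poorly on this objective. However, it does not optimize over blind resamplers.

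**Indistinguishable Increasing Sequences** The closest mathematical work is by Jakobsen (2015). He studies $n$ random increasing integers whose subsets of equal size are all within $\epsilon$ in total variation. He shows that the range required is a tower of $n-2$ twos topped by $\Theta(1/\epsilon)$, for $\epsilon\le\epsilon_n$ and with constants that depend on $n$. Gravin, Sun & Tang (2022) obtain related tower bounds for online ordinal problems. Order-preserving encryption also studies what random monotone maps can hide (Boldyreva et al., 2009), and how large their range must be (Cash & Zhang, 2017; Segev & Shahaf, 2018).

These results concern nearly perfect hiding of worst-case inputs. We consider random inputs of unbounded length, for which such hiding is impossible. To our knowledge, even the order of the optimal leakage rate was unknown. Our Lemma 1.2 adapts the recursion of Jakobsen and of Gravin et al. The marker construction and the matching lower bound are new.

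**Private Interior Points** Our lower bound repeatedly replaces integers by the position of their highest differing bit. This device comes from the stepping-up method in Ramsey theory (Erdős, Hajnal & Rado, 1965); see also Cole & Vishkin (1986). Private interior-point algorithms use a similar recursion (Bun et al., 2015; Kaplan et al., 2020; Cohen et al., 2023). The best of these needs $\widetilde O(\log^*K)$ points and discards a batch of them at each level. To obtain an exact constant, we must spend only $1+o(1)$ points per level. Our rule for selecting a landmark is inspired by the exponential mechanism and the sparse vector technique (see Dwork & Roth, 2014).

## 3 Background: Rhythm and Resampling

**Rhythm** We model an utterance as a sequence of units, which we call syllables, each lasting a whole number of frames. We assume that syllable boundaries can still be read after resampling. For example, each syllable may be a run of one symbol, with adjacent symbols distinct. If the symbols are independent of the durations and of the resampler, then the rhythm information in the resampled signal is exactly the information in its boundaries.

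**Size Bias** Let the durations have law $\mu$ and mean $m$. The syllable that covers a fixed, distant frame has approximately the size-biased law $\mu^*(d)=d\mu(d)/m$. Its divergence from $\mu$ is

$$\kappa=\mathrm{KL}(\mu^*\|\mu)=\sum_d\mu(d)\,\frac dm\log\frac dm .$$

In economics, this quantity is called the Theil index (Theil, 1967). It is positive unless the duration is constant.

**The Iterated Logarithm** The number $\log^*K$ counts how many times $\log_2$ must be applied to $K$ to reach a value of at most 1. Logarithms without a subscript are natural.

## 4 Optimal Blind Resampling

### 4.1 Problem Formulation

Let $\boldsymbol R=(R_1,\dots,R_n)$ be i.i.d. durations with law $\mu$, mean $m$ and variance $\sigma^2$. The boundaries are $T_0=0$ and $T_i=R_1+\dots+R_i$. Syllable $i$ consists of the frames $t$ with $T_{i-1}<t\le T_i$.

A *resampler with stretch at most $K$* is a random integer-valued function $F$ with $F(0)=0$ and $0\le F(t)-F(t-1)\le K$. It outputs $F(t)-F(t-1)$ copies of frame $t$. The resampled boundaries are

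$$\boldsymbol Z=(Z_0,\dots,Z_n),\qquad Z_i=F(T_i).$$

*Assumption 1:* The resampler is blind, *i.e.* $F$ is independent of $\boldsymbol R$.

*Assumption 2:* The resampler preserves content, *i.e.* $Z_0<Z_1<\dots<Z_n$ almost surely.

*Assumption 3:* The support of $\mu$ is a finite set of positive integers whose differences have greatest common divisor one.

The condition on differences holds whenever two consecutive durations are possible. The law of $F$ is otherwise arbitrary, and may depend on $\mu$ and $n$. Our goal is to evaluate

$$L_n(K)=\inf_F I(\boldsymbol R;\boldsymbol Z),\qquad \ell(K)=\lim_{n\to\infty}\frac{L_n(K)}n .$$

### 4.2 Ramps and Their Limitations

Suppose the stretch factors grow so quickly that each dwarfs the sum of its predecessors. The output length of a syllable then mostly reflects the factor of its last frame. The logarithms of the factors form another increasing sequence, which must itself be hidden, but at one fewer boundary. Recursing $q$ times hides $q$ boundaries with a tower of about $q$ exponentials. We call the result a *ramp*. With stretch at most $K$, a ramp covers only about $\log^*K$ syllables.

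### 4.3 The Marker Resampler

For longer utterances, we concatenate independent ramps. Done naively, this reveals how many syllables fit into a known number of frames. We make two changes.

**Random Lengths** The length of each ramp is random. Its spread is small compared with the length, but large compared with the fluctuations of the syllable count.

**Markers** Between consecutive ramps we place one frame with a huge random stretch. It masks everything else in its syllable.

Essentially all that remains visible is which syllables contain markers. Each marker then leaks $\kappa+o(1)$.

### 4.4 Why Can No Resampler Do Better?

We first give an informal account. Assign to each syllable a *height*, the position of the highest bit in which its two output boundaries differ.

First, suppose the heights have a peak or a valley. A peak singles out a frame. A valley does too, because a height on one slope determines where the other slope first exceeds it. These frames do not move when nearby syllable boundaries move, so they are landmarks.

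Second, suppose the heights are monotone. They then form a new monotone sequence, one term shorter and with an exponentially smaller range. This can happen only about $\log^*K$ times.

Finally, the resampler might obstruct the recursion with small irregularities. However, an irregularity responds in a predictable direction when two adjacent durations are exchanged. Many irregularities would therefore leak more than the landmark they conceal.

The formal result is as follows.

**Theorem 1.** *Fix $\mu$, and let Assumptions 1–3 hold. The limit $\ell(K)$ exists and is positive for every $K\ge1$, and*

$$\lim_{K\to\infty}\ \ell(K)\log^*K=\kappa. \tag{1}$$

*Moreover, for every $x>0$ that is not an integer,*

$$\lim_{K\to\infty}L_{\lfloor x\log^*K\rfloor}(K)=\lfloor x\rfloor\,\kappa. \tag{2}$$

The appendix contains the full proof.

## 5 Implications

### 5.1 Does Stacking Help?

Consider the composition $\Phi$ of $s$ blind continuous warps, each fixing 0 and having slopes in $[0.5,1.5]$. The layers may be designed jointly. The function $F(t)=\lfloor 2^s\Phi(t)\rfloor$ has increments between 1 and $3^s$, and $F(T_i)$ is a function of $\Phi(T_i)$. The stack therefore leaks at an asymptotic rate of at least

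$$\ell(3^s)=\frac{\kappa+o(1)}{\log^*s}$$

per syllable. Reducing the rate to $\eta$ requires a depth that is a tower of twos of height at least $(\kappa-o(1))/\eta$, as $\eta\to0$.

### 5.2 How Much Does Looking at the Signal Help?

A resampler that knows the boundaries can keep one frame of each syllable. It has $K=1$ and leaks nothing. A blind resampler leaks at a positive rate for every $K$, and needs tower-size stretch to make the rate small. In our model, this supports the move to signal-dependent resampling made by AutoPST.

### 5.3 What Does the Theorem Leave Open?

The limits are asymptotic in $\log^*K$, so they do not give a numerical estimate for $K=2$ or $K=3$. The marker resampler establishes optimality and is not a practical proposal. We also do not treat dependent durations, or integer $x$ in (2).

## 6 Conclusion

We have determined the asymptotic limit of blind rhythm removal. Three points stand out. First, blind resampling can hide an utterance of up to about $\log^*K$ syllables, and no longer. Second, each further $\log^*K$ syllables cost one Theil index of information. Third, this cost depends on the durations only through their size bias. Finding the optimal resampler for small $K$ is a natural next step.

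## A Proof of Theorem 1

The proof has six parts. Part A.1 collects standard tools, part A.2 proves the upper bound, and parts A.3–A.6 prove the lower bound. Throughout, $h=\log^*K$, and $\bar d$ is the largest possible duration. Constants may depend on $\mu$ and on the fixed parameters $\epsilon$ and $\gamma$ introduced below.

### A.1 Preliminaries

We use Pinsker's and Hoeffding's inequalities, together with the following standard facts. See Durrett (2019) for the first two.

- **Renewal theorem.** The duration of the syllable containing frame $t$ converges in law to $\mu^*$ as $t\to\infty$.
- **Local limit theorem.** With $P_i(x)=\Pr[T_i=x]$, uniformly in $x$,
$$\sqrt i\,P_i(x)=(2\pi\sigma^2)^{-1/2}e^{-(x-im)^2/(2\sigma^2 i)}+o(1).$$
- **Continuity.** Suppose $X$ takes at most $A$ values, and the law of $(X,Y)$ is within total variation $\tau\le1/2$ of the product of its marginals. Then $I(X;Y)\le\tau\log A+H_b(\tau)$, where $H_b$ is the binary entropy.
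- **Change of measure.** For bounded $f$, we have $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\log\mathbb E_Qe^f$. For an event $E$, we have $P(E)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(E))$.

**Lemma 1.1.** *We have $L_{n+n'}(K)\ge L_n(K)+L_{n'}(K)$. Hence $L_n(K)$ is nondecreasing in $n$, and $\ell(K)$ exists and equals $\sup_nL_n(K)/n$.*

*Proof.* By the chain rule,

$$I(\boldsymbol R;\boldsymbol Z)=I(R_{1:n};\boldsymbol Z)+I(R_{n+1:n+n'};\boldsymbol Z\mid R_{1:n}).$$

The first term is at least $L_n(K)$. Given $R_{1:n}$, the function $F(T_n+\cdot)-F(T_n)$ is an admissible resampler for the remaining syllables. So the second term is at least $L_{n'}(K)$. Since $0\le L_n(K)\le n\log\bar d$, Fekete's lemma finishes the proof. ∎

### A.2 The Marker Resampler

Fix $N\ge2$. Put $B=N^4$, $K_0=N$ and $K_{j+1}=B^{K_j+2}$.

**Lemma 1.2.** *For every $j\ge0$, there is a random strictly increasing function $f_j:\{1,\dots,N\}\to\{1,\dots,K_j\}$ with the following property. For $l\le j$ and $t_1<\dots<t_l$, the law of $(f_j(t_1),\dots,f_j(t_l))$ is within total variation $j(j+1)/B$ of a law that does not depend on $t_1,\dots,t_l$. Also, $\log^*K_j\le j+\log^*(4N\log_2B)$.*

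*Proof.* Let $f_0(t)=t$. Given $f_j$, independently draw $U_0$ uniformly from $\{1,\dots,B^{K_j+1}\}$, and each $U_t$ uniformly from $\{1,\dots,B^{f_j(t)}\}$. Set

$$f_{j+1}(t)=U_0+U_1+\dots+U_t\le K_{j+1}.$$

Let $1\le l\le j+1$. Condition on $f_j$ and on all the $U$'s other than $U_0,U_{t_2},\dots,U_{t_l}$. Then $f_{j+1}(t_1)$ is $U_0$ shifted by at most $2B^{K_j}$. For $i\ge2$, the difference $f_{j+1}(t_i)-f_{j+1}(t_{i-1})$ is $U_{t_i}$ shifted by at most $2B^{f_j(t_i)-1}$. Removing all these shifts changes the law by at most $2l/B$.

The vector $(U_0,U_{t_2},\dots,U_{t_l})$ is obtained from $(f_j(t_2),\dots,f_j(t_l))$ through a fixed channel. The first claim follows by induction.

For the second claim, put $c=4\log_2B\le B$. Then $\log_2(cK_{j+1})\le(K_j+3)\log_2B\le cK_j$. ∎

**Lemma 1.3.** *Fix $\epsilon\in(0,1/4)$. As $K\to\infty$, uniformly in integers $r\ge0$,*

$$L_n(K)\le r\kappa+(r+1)\,o(1)\qquad\text{for }n=\lfloor(r+1)(1-3\epsilon)h\rfloor .$$

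*Proof.* Put $N=\lfloor(1-2\epsilon)mh\rfloor$, $q=\lfloor(1-\epsilon)h\rfloor$ and $W=\lceil N^{3/4}\rceil$.

*The construction.* Let $\tau_0=0$, and let the increments $\tau_j-\tau_{j-1}$ be independent and uniform on $\{N-W+1,\dots,N\}$. For each $j\ge1$, take an independent copy $f$ of $f_q$. Repeat frame $\tau_{j-1}+t$ exactly $f(t+1)-f(t)$ times, for $1\le t<\tau_j-\tau_{j-1}$. Repeat the marker frame $\tau_j$ exactly $V_j+V'_{j+1}$ times, where all $V_j$ and $V_j'$ are independent and uniform on $\{1,\dots,BK_q\}$.

Every frame is repeated between 1 and $K_{q+1}$ times. By Lemma 1.2, $K_{q+1}\le K$ for large $K$.

*The marked syllables.* Extend $\boldsymbol R$ to an infinite i.i.d. sequence, and let $J_j=\min\{i:T_i\ge\tau_j\}$. Given the markers, the durations after $J_{j-1}$ are i.i.d., and $T_{J_{j-1}}-\tau_{j-1}<\bar d$. Hoeffding's inequality gives

$$\big|J_j-J_{j-1}-(\tau_j-\tau_{j-1})/m\big|\le N^{2/3} \tag{3}$$

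except with probability $e^{-\Omega(N^{1/3})}$. We always have $J_j-J_{j-1}\le N$. Therefore $H(J_j-J_{j-1})\le\log(W/m)+o(1)$.

Given all durations and the earlier markers, $J_j=i$ has probability at most $R_i/W$. Hence $H(J_j\mid\boldsymbol R,\tau_{<j})\ge\log W-\mathbb E\log R_{J_j}$. The chain rule and the renewal theorem give

$$I(\boldsymbol R;J_1,\dots,J_r)\le\sum_{j=1}^r\Big(\mathbb E\log\frac{R_{J_j}}m+o(1)\Big)=r(\kappa+o(1)).$$

Let $l_j$ count the boundaries among $T_0,\dots,T_n$ that lie in $[\tau_{j-1},\tau_j)$, and let $\boldsymbol l=(l_1,\dots,l_{r+1})$. Since $\tau_{r+1}\ge(1+\epsilon/2)mn$, the event $T_n<\tau_{r+1}$ fails with probability $e^{-\Omega(n)}$. The vector $\boldsymbol l$ is a function of $J_1,\dots,J_r$ and $\min(J_{r+1},n+1)$, and the last variable has entropy $o(1)$. Thus

$$I(R_{1:n};\boldsymbol l)\le r\kappa+(r+1)\,o(1). \tag{4}$$

*Everything else.* The event $T_n<\tau_{r+1}$ is determined by $\boldsymbol l$. Its failure contributes at most $e^{-\Omega(n)}n\log\bar d=o(1)$ to $I(R_{1:n};\boldsymbol Z\mid\boldsymbol l)$.

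For $l_j\ge1$, the $l_j$ boundaries cut ramp $j$ into $l_j+1$ pieces, of which the outer two may be empty. Let $O_j$ list the output lengths of these pieces, with $V_j'$ added to the first and $V_j$ added to the last. Let $O_j$ be empty if $l_j=0$. When $T_n<\tau_{r+1}$, the lists $O_1,\dots,O_{r+1}$ determine $\boldsymbol Z$.

Given the durations and markers, the $O_j$ are independent. The law of $O_j$ depends only on the length of ramp $j$ and the relative positions of its boundaries. Denote these data by $\zeta_j$, which takes at most $4^N$ values. It follows that

$$I(R_{1:n};\boldsymbol Z\mid\boldsymbol l)\le\sum_{j=1}^{r+1}I(\zeta_j;O_j\mid\boldsymbol l)+o(1).$$

Suppose $l_j\le q$. By Lemma 1.2, all conditional laws of $O_j$ are within $(q(q+1)+2)/B=O(N^{-2})$ of a law that depends only on $l_j$. By continuity, the information is $O(1/N)$. If $l_j>q$, the information is at most $N\log4$, and by (3) this case has probability $e^{-\Omega(N^{1/3})}$. So every summand is $o(1)$, uniformly. Adding (4) proves the lemma. ∎

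### A.3 Heights and Patterns

For nonnegative integers $x$ and $y$, let $\delta(x,y)$ be the least $j\ge0$ with $\lfloor x/2^j\rfloor=\lfloor y/2^j\rfloor$. For $x\le y\le z$,

$$\delta(x,z)=\max\{\delta(x,y),\delta(y,z)\},\qquad \delta(x,y)=\delta(y,z)\ \Rightarrow\ x=y=z. \tag{5}$$

The implication holds because $y$ cannot lie in both halves of a dyadic interval.

Fix $k\ge1$. Let $v=(v_0,\dots,v_p)$, with $p\ge k+4$, be a weakly monotone sequence of nonnegative integers. Its *heights* are $\delta_j=\delta(v_{j-1},v_j)$. Its *sign word* has the letters $s_j=\operatorname{sgn}(\delta_{j+1}-\delta_j)$, for $1\le j<p$.

If the word is all $+$ or all $-$, the heights form a strictly monotone sequence, which we call the *derived sequence*. We call $v$ *$j$-regular* if it can be derived $j$ times. Contiguous pieces with at least $k+5$ terms inherit this property.

The *pattern* $\Pi(v)$ lists the sign words of $v$ and of its successive derived sequences. It stops after $k$ words, or at the first word that is neither all $+$ nor all $-$. We call $v$ *defective* if its pattern contains a nonconstant word. By (5), a sequence that is not defective is either constant or $k$-regular.

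A *forward move at $i$* replaces $v_i$ by a value $\hat v_i$ for which $(v_0,\dots,v_i,\hat v_i,v_{i+1},\dots,v_p)$ is monotone. A *backward move* is the reverse of a forward move.

**Lemma 1.4.** *For each $p$ and $i$, there is a function $\Psi_i$ from patterns to $\{0,\dots,6k\}$ that strictly increases whenever a forward move at $i$ changes the pattern.*

*Proof.* Draw an edge from one pattern to a different one if some forward move at $i$ produces that change. We show by induction on $k$ that every directed walk has at most $6k$ edges. The same bound then holds for backward moves. With no words there are no edges, which starts the induction.

By (5), a forward move weakly increases $\delta_i$ and weakly decreases $\delta_{i+1}$. When both exist, it preserves their maximum. Thus $s_{i-1}$ and $s_{i+1}$ weakly increase, $s_i$ weakly decreases, and all other letters are fixed.

Consider $s_{i-1}-s_i+s_{i+1}\in[-3,3]$, omitting terms that do not exist. It strictly increases whenever the first word changes. So a walk changes its first word at most six times, and never returns to an earlier first word.

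An edge can preserve the first word only if that word is all $+$ or all $-$. At least one letter is fixed throughout the walk, so at most one of these two words occurs. On such an edge, the derived sequence changes as follows.

- If $0<i<p$ and the word is all $+$, then $\delta_{i+1}$ is fixed and $\delta_i$ moves forward.
- If $0<i<p$ and the word is all $-$, then $\delta_i$ is fixed and $\delta_{i+1}$ moves forward.
- If $i=0$, only $\delta_1$ changes. It moves backward for $+$ and forward for $-$.
- If $i=p$, only $\delta_p$ changes. It moves forward for $+$ and backward for $-$.

The edges that preserve the first word are consecutive in the walk, and they induce moves at one position in one direction. By induction there are at most $6(k-1)$ of them. This proves the bound.

Now let $\Psi_i(\Pi)$ be the length of the longest walk ending at $\Pi$. ∎

### A.4 The Observer

For the rest of the proof, fix $\epsilon>0$, put $n=\lceil(1+\epsilon)h\rceil$, and let $K\to\infty$. We will show that $I(\boldsymbol R;\boldsymbol Z)\ge\kappa-o(1)$, uniformly over resamplers. We may therefore assume

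$$I(\boldsymbol R;\boldsymbol Z)\le\kappa. \tag{6}$$

Set

$$w=\lceil\log n\rceil,\qquad \Delta=w^6,\qquad k=w^7,\qquad M=w^{14}.$$

**Views** A *view* $(g,a,b)$ consists of indices $a<b$ and a weakly monotone function $g$ from the integers of $[Z_a,Z_b]$ to the nonnegative integers. Its *window* consists of syllables $a+1,\dots,b$.

Output frame $y$ belongs to syllable $j$ if $Z_{j-1}<y\le Z_j$. Within the window, it has height $\delta(g(y-1),g(y))$. Syllable $j$ has height $\delta_j=\delta(g(Z_{j-1}),g(Z_j))$. By (5), this is the largest height of its output frames.

A *step* replaces $(g,a,b)$ by

$$\big(\delta(g(Z_a),g(\cdot)),\,a+1,\,b\big)\ \text{ if }\delta_{a+1}<\delta_{a+2},\qquad \big(\delta(g(Z_b),g(\cdot)),\,a,\,b-1\big)\ \text{ otherwise}.$$

The new function is again monotone. Functions are always restricted to the current window.

**Rounds** The observer starts from $(\mathrm{id},0,n)$. A *round* that starts from $(g,a,b)$ proceeds as follows.

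1. Pass to $(g,a+\Delta,b-\Delta)$ and apply $k$ steps, obtaining $(g^+,a^+,b^+)$.
2. Put $a'=a^++\Delta$ and $b'=b^+-\Delta$.
3. If $g^+(Z_{a'})\ne g^+(Z_{b'})$, the round *succeeds*, and the next starting view is $(g^+,a',b')$. Otherwise, the next starting view is $(g,a',b')$.

The observer performs $\lfloor(n-3M)/(k+4\Delta)\rfloor$ rounds. This produces a list of at most $n$ views, each with a window of at least $3M$ syllables.

The observer reads boundaries from the outside inward, which gives the following property.

*Locality.* Let $(g,a,b)$ be in the list. Changing only boundaries $Z_j$ with $a+2<j<b$ does not change the list up to and including this view. For a starting view, the same holds with $a<j<b$.

**Blocks** By Assumption 3, any possible duration is a sum of differences of possible durations. Hence there are two words $\alpha$ and $\beta$ of possible durations that have equal sums and have lengths $r_0+1$ and $r_0$. Fix such words.

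A round that starts from $(g,a,b)$ has a left and a right *zone*, which are the first and the last $M$ syllables of its window. The *block* of a zone $u+1,\dots,u+M$ is the sequence

$$\big(g(Z_j):\ u+r_0\le j\le u+M-r_0-1\big).$$

A round is *defective* if either of its blocks is defective.

**Lemma 1.5.** *Under (6), the expected number of defective rounds is $O(kM^{5/2}\sqrt n)$.*

*Proof.* Let $\eta_u$ be the total variation distance between the law of $(R_{u+1:u+M},\boldsymbol Z)$ and the product of its two marginals. For disjoint intervals of syllables, the durations are independent, so their mutual informations with $\boldsymbol Z$ sum to at most $\kappa$. Split the indices $u$ by their residue modulo $M$. Pinsker's inequality and Cauchy–Schwarz then give

$$\sum_u\eta_u\le\sqrt{nM\kappa/2}. \tag{7}$$

Fix $u$ and a side. At most one round has the zone $u+1,\dots,u+M$ on that side. Let $\Pi_u$ be the pattern of its block. If there is no such round, let $\Pi_u$ be a dummy symbol with potential zero. By locality, permuting the durations in the zone changes neither the existence of the round nor its starting view.

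*Adjacent swaps.* Exchange $R_i$ and $R_{i+1}$ inside the zone, keeping $F$ fixed. Let $\widetilde\Pi_u$ be the resulting pattern. Only the boundary $Z_i$ can move. If it is outside the block, the pattern is unchanged. Otherwise, the block undergoes a forward move if $R_i<R_{i+1}$ and a backward move if $R_i>R_{i+1}$. With $\Psi$ the corresponding potential of Lemma 1.4,

$$\mathbf 1[\widetilde\Pi_u\ne\Pi_u]\le\operatorname{sgn}(R_i-R_{i+1})\big(\Psi(\Pi_u)-\Psi(\widetilde\Pi_u)\big).$$

The swap preserves the law of $(\boldsymbol R,F)$. Therefore

$$\Pr[\widetilde\Pi_u\ne\Pi_u]\le2\,\mathbb E\big[\operatorname{sgn}(R_i-R_{i+1})\Psi(\Pi_u)\big]\le24k\eta_u .$$

The last inequality holds because $\Pi_u$ is a function of $\boldsymbol Z$, so the expectation vanishes under the product law.

A fixed permutation of the zone is a product of at most $M^2$ adjacent swaps. It thus changes $\Pi_u$ with probability at most $24kM^2\eta_u$.

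*Shifting the block.* Let $E_u$ be the event that the durations $R_{u+1:u+M}$ begin with $\alpha$ and end with $\beta$. Its probability is a constant $p_0>0$. Consider the permutation that exchanges the first $r_0+1$ durations with the last $r_0$. On $E_u$, it leaves the middle boundaries at the same frames and lowers their indices by one. The block $(g(Z_j))_j$ therefore becomes $(g(Z_{j+1}))_j$.

These two blocks are obtained from one sequence by dropping its last and its first term. If their first sign words agree, the sign word of that sequence equals its own shift, and so it is constant. If it is all $+$ or all $-$, the two derived sequences are related in the same way, and the argument repeats. Hence equal patterns imply that the block is not defective.

Let $D_u$ be the event that the block exists and is defective. This event is determined by $\boldsymbol Z$. We conclude that

$$p_0\Pr[D_u]\le\Pr[D_u\cap E_u]+\eta_u\le(24kM^2+1)\eta_u .$$

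Sum over $u$ and both sides, and apply (7). ∎

### A.5 Landmarks Exist

In a given view, a syllable $i$ of the window *generates* up to two landmarks. They are the nearest output frames of the window, one on each side of syllable $i$, whose height exceeds $\delta_i$. A pair $i<i'$ generates one landmark, which is the leftmost highest output frame of syllables $i,\dots,i'$. A landmark depends only on the view and on the boundaries of the syllables that generate it.

A view is *exposed* if its window contains intervals $A$ and $A'$ of $\Delta$ syllables each, possibly equal, with the following property. For all $i\in A$ and $i'\in A'$, some landmark generated by $i$, by $i'$ or by the pair lies in a syllable whose index is at distance at least $\Delta$ from $A\cup A'\cup\{a,b\}$. When we specify only $A$, we mean $A'=A$.

**Lemma 1.6.** *Under (6), some view is exposed with probability $1-o(1)$.*

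*Proof.* Fix an output for which no view is exposed. We show that many rounds are defective.

*Claim 1: No starting view has $3\Delta$ consecutive syllables of height zero.* We include the view produced by the last round.

The claim holds initially by Assumption 2, and a failed round preserves it. Suppose that a successful round produces such a run inside $(a',b']$. The success test guarantees a frame of positive height in that window, on one side of the run. Let $A$ be the middle $\Delta$ syllables of the run. In the view $(g^+,a^+,b^+)$, each $i\in A$ generates a landmark that is outside the run and within syllables $a'+1,\dots,b'$. This view is then exposed, a contradiction.

*Claim 2: A round that is not defective succeeds.*

By Claim 1, its blocks are not constant, so both are $k$-regular. Put $M_j=M-2\Delta(j+1)$. For large $n$ and all $j\le k$, we have $M_j\ge\max(3\Delta,k+4)$.

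Let $(g,a,b)$ now denote the view after $j$ steps. Call its first $M_j$ syllables the *head*, and its last $M_j$ syllables the *tail*. We show by induction that the boundary values on each of them form a $(k-j)$-regular sequence. For $j=0$, these sequences are pieces of the two blocks. For $j<k$, the heights are strictly monotone on the head and on the tail, and there are four cases.

(a) *The heights increase on the head and decrease on the tail.* Let $A$ and $A'$ be the first and the last $\Delta$ syllables of the window. The landmark generated by any pair from $A\times A'$ lies in a syllable of $[a+M_j,\,b-M_j+1]$. The view is exposed, a contradiction.

(b) *The heights decrease on the head and increase on the tail.* If $\delta_{a+\Delta}\le\delta_{b-\Delta}$, take $A=[a+\Delta+1,\,a+2\Delta]$. Each $i\in A$ has $\delta_i<\delta_{b-\Delta}$, so its right landmark lies in a syllable of $[a+M_j+1,\,b-\Delta]$. Otherwise, take $A=[b-2\Delta,\,b-\Delta-1]$. Each $i\in A$ then has its left landmark in a syllable of $[a+\Delta,\,b-M_j]$. Either way the view is exposed, a contradiction.

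(c) *The heights increase on both.* The step gives boundary $i$ the new value $\max(\delta_{a+1},\dots,\delta_i)$. On the head, this equals $\delta_i$.

Put $i_0=b-M_j+2\Delta$, and suppose that some earlier syllable of the window is higher than syllable $i_0$. Since the heights increase on the head and on the tail, there is such a syllable in $[a+M_j,\,b-M_j]$. Every $i$ in $A=[i_0-\Delta+1,\,i_0]$ then has its left landmark in that interval, and the view is exposed.

So no such syllable exists, and the new value also equals $\delta_i$ for $i_0\le i\le b$. The new head and tail are therefore pieces of the two derived sequences, as required.

(d) *The heights decrease on both.* The step uses the right endpoint, and the argument is the mirror image of (c).

After $k$ steps, the values on the head are a piece of a derived sequence, so they are strictly monotone. In particular, $g^+(Z_{a'})\ne g^+(Z_{a'+1})$. Since $g^+$ is monotone, the round succeeds. This proves Claim 2.

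*Counting rounds.* Initially, all values are at most $K\bar dn\le K^2$. A step replaces an upper bound $x\ge2$ on the values by $\lfloor\log_2x\rfloor+1$. So after $h+O(1)$ steps in successful rounds, the values lie in $\{0,1,2\}$. At most two syllables then have positive height, which contradicts Claim 1. Hence at most $(h+O(1))/k$ rounds succeed.

There are $(1+\epsilon-o(1))h/k$ rounds in total. By Claim 2, at least $\epsilon h/(2k)$ of them are defective. By Lemma 1.5 and Markov's inequality, this has probability $O(k^2M^{5/2}/\sqrt n)=o(1)$. ∎

### A.6 A Landmark Leaks the Theil Index

We first check that size bias persists when the total duration is fixed.

**Lemma 1.7.** *Fix $\gamma>0$. Let $s$ and $t$ be integers with $|s-wm|\le\sqrt w/\gamma$ and $\gamma w\le t\le s-\gamma w$. Given $T_w=s$, the duration of the syllable containing frame $t$ has law $\mu^*+o(1)$ as $w\to\infty$, uniformly in $s$ and $t$.*

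*Proof.* Put $\Gamma(x,z)=\sum_{i=0}^{w-1}P_i(x)P_{w-1-i}(z)$. The conditional probability of duration $d$ is

$$\frac{\mu(d)}{P_w(s)}\sum_{x=t-d}^{t-1}\Gamma(x,s-x-d).$$

For $x\ge\gamma w-\bar d$, only indices $i\ge x/\bar d=\Omega(w)$ contribute to $\Gamma(x+1,z)-\Gamma(x,z)$. For these indices, the local limit theorem gives $|P_i(x+1)-P_i(x)|=o(w^{-1/2})$. Also, $\sum_jP_j(z)\le1$, because the $T_j$ are distinct. So the difference is $o(w^{-1/2})$. The same holds in the second argument.

Every summand is therefore $\Gamma(t,s-t)+o(w^{-1/2})$. The local limit theorem also gives $P_w(s)=\Omega(w^{-1/2})$. The probability thus equals $\lambda\,d\mu(d)+o(1)$, where $\lambda=\Gamma(t,s-t)/P_w(s)$. Summing over $d$ gives $\lambda=1/m+o(1)$. ∎

It remains to select one landmark in a way that does not cancel its size bias.

**Lemma 1.8.** *For fixed $\epsilon>0$ and $n=\lceil(1+\epsilon)h\rceil$, we have $L_n(K)\ge\kappa-o(1)$.*

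*Proof.* Assume (6). We construct a random index $J$ from $\boldsymbol Z$ and independent randomness.

*Probes.* Declare each syllable a *probe* independently with probability $w^{-5}$. Go through the views in order. For each view, list in a fixed order all landmarks generated by probes, or pairs of probes, in its window. This gives a list $c=1,2,\dots$ of at most $n^3$ landmarks.

Suppose that landmark $c$ belongs to the view $(g,a,b)$ and lies in syllable $j_c$. Its *depth* $\rho_c$ is the distance from $j_c$ to the set consisting of $a$, $b$ and all probes.

Suppose $\boldsymbol Z$ has an exposed view, and fix its intervals $A$ and $A'$. With probability at least $1-2e^{-w}$, both contain a probe. Condition on the probes in $A\cup A'$, and choose a landmark as in the definition of an exposed view. The syllables within distance $w^4$ of it lie outside $A\cup A'$. With probability $1-O(1/w)$, none of them is a probe. By Lemma 1.6, some landmark therefore has depth at least $w^4$ with probability $1-o(1)$.

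*Selection.* Put

$$\omega_c=e^{\rho_c/w^2},\qquad S_0=e^{w^2/2},\qquad S_c=S_0+\omega_1+\dots+\omega_c .$$

Select landmark $c$ with probability

$$\pi_c=\frac{S_0}{S_{c-1}}-\frac{S_0}{S_c}=\frac{S_0\,\omega_c}{S_{c-1}S_c}, \tag{8}$$

and set $J=j_c$. With the remaining probability, select nothing.

If some depth is at least $w^4$, then $\sum_c\pi_c\ge1-e^{-w^2/2}$. The landmarks of depth at most $3w$ have total probability at most $n^3e^{3/w}/S_0=o(1)$. Thus, with probability $1-o(1)$, we select a landmark of depth greater than $3w$.

*Good landmarks.* Fix a small $\gamma>0$. Partition the syllables into *cells* of $w$ consecutive indices, with an independent uniform offset. The output frame $y_c$ of landmark $c$ is a copy of a unique input frame $t_c$, defined by $F(t_c-1)<y_c\le F(t_c)$. This input frame lies in syllable $j_c$.

Call $c$ *good* if it lies in a complete cell $u+1,\dots,u+w$ such that

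1. the cell contains no probe, and the view of $c$ satisfies $a+2\le u$ and $u+w\le b$;
2. $T_u+\gamma w\le t_c\le T_{u+w}-\gamma w$;
3. $|T_{u+w}-T_u-wm|\le\sqrt w/\gamma$.

Depth greater than $3w$ implies that the cell is complete and that condition 1 holds.

Every syllable has at least one frame. So condition 2 can fail only if $J$ is within $\gamma w+1$ indices of an end of its cell. Because the offset is uniform, this has probability at most $2\gamma+o(1)$.

If $\boldsymbol R$ were independent of $\boldsymbol Z$, Chebyshev's inequality would bound the probability of selecting a complete cell that violates condition 3 by $\sigma^2\gamma^2$. By (6) and change of measure, the true probability is at most $(\kappa+\log2)/\log(1/(\sigma^2\gamma^2))$.

Consequently, we select a good landmark with probability at least $1-\theta(\gamma)-o(1)$, where $\theta(\gamma)\to0$ as $\gamma\to0$.

*Size bias.* Condition on $F$, the probes and the offset, and fix a complete cell. Condition also on the durations outside the cell and on the total duration of the cell. Only the interior boundaries of the cell remain random.

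Suppose that $c$ is a good landmark in this cell for one arrangement of these boundaries. By condition 1 and locality, all views up to that of $c$ are the same for every arrangement. So are the boundaries of all probes. Hence landmarks $1,\dots,c$ are the same output frames for every arrangement. In particular, $t_c$ is fixed, and $c$ is always a good landmark in this cell.

Each of the depths $\rho_1,\dots,\rho_c$ varies by less than $w$ between arrangements. By (8), $\pi_c$ varies by a factor of at most $e^{3/w}$.

Put $\varphi(d)=\log(d/m)$. This function is bounded on the support of $\mu$, and its mean under $\mu^*$ is $\kappa$. By conditions 2 and 3, Lemma 1.7 applies to the frame $t_c$. Under our conditioning, it follows that

$$\mathbb E[\pi_c\,\varphi(R_{j_c})]=(\kappa+o(1))\,\mathbb E[\pi_c],$$

with a uniform error term. Sum over good landmarks and cells, and remove the conditioning. Interpreting $\varphi(R_J)$ as zero when nothing is selected, we obtain

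$$\mathbb E\,\varphi(R_J)\ge\kappa-C\theta(\gamma)-o(1),$$

where $C$ depends only on $\mu$.

If $J$ were independent of $\boldsymbol R$, then $e^{\varphi(R_J)}$ would have mean exactly 1. Data processing and change of measure therefore give

$$I(\boldsymbol R;\boldsymbol Z)\ge I(\boldsymbol R;J)\ge\mathbb E\,\varphi(R_J).$$

Let $K\to\infty$, and then let $\gamma\to0$. ∎

**Completing the proof.** Lemmas 1.1 and 1.8, and Lemma 1.3 with $r\to\infty$, give

$$\frac{\kappa-o(1)}{\lceil(1+\epsilon)h\rceil}\le\ell(K)\le\frac{\kappa+o(1)}{(1-3\epsilon)h}.$$

Letting $K\to\infty$ and then $\epsilon\to0$ proves (1). Since $\kappa>0$ and $\ell(K)$ is nonincreasing in $K$, it follows that $\ell(K)>0$ for every $K$.

For (2), put $r=\lfloor x\rfloor$, and choose $\epsilon\in(0,1/4)$ with $r(1+\epsilon)<x<(r+1)(1-3\epsilon)$. Lemmas 1.1 and 1.8 give $L_{\lfloor xh\rfloor}(K)\ge r\kappa-o(1)$. Lemma 1.3 and monotonicity in $n$ give $L_{\lfloor xh\rfloor}(K)\le r\kappa+o(1)$. This proves Theorem 1. ∎
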